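# Restless Bandits under an Exogenous Global Markov Process Are Intractable Even in the Many-Arm Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless multi-armed bandits (RMAB) in which an observed exogenous Markov process drives the dynamics of all arms. Without such a process, the problem becomes easy when the numbers of arms and plays grow in proportion, since the optimal reward is then given by linear programming. We show that every nontrivial global process destroys this property. Fix any irreducible aperiodic global chain with at least two states, such as a fair coin. For identical, fully observed arms with rewards in $\{0,1\}$, positive transition probabilities and polynomial mixing time, it is PSPACE-complete to decide whether the optimal reward per play is at least $1-\epsilon$ for every population size or at most $\epsilon$ for every population size. For instances of size $n$, the many-arm limit cannot be efficiently approximated within a factor $2^{\log^{1-\epsilon}n}$ unless PSPACE has quasi-polynomial time algorithms. For arms that evolve regardless of the player and are seen only when played, the limit is PSPACE-hard to compute to inverse-polynomial accuracy. Consequently, unless PSPACE = BPP, no efficient index policy or learning algorithm approaches the optimum at a polynomial rate.

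## I. Introduction

In the restless multi-armed bandit (RMAB) problem, a player repeatedly selects a few arms out of many, and every arm changes state whether or not it is selected [2]. Gafni, Yemini and Cohen [1] studied an extension in which one exogenous Markov process determines the law of all arms. Their motivation is dynamic spectrum access, where the activity of a primary user affects every channel at once. Weather in a power network and demand in a market play the same role.

Optimal control of an RMAB is PSPACE-hard [3], and there are two standard responses. The first is to compete with a simpler benchmark. This is the approach of [1], which obtains logarithmic regret against a genie that tracks the global state and uses the stationary means of the arms. The second is to keep the optimal policy as the benchmark and let the system be large. This approach underlies Whittle's index [2], [4] and its successors [5]–[7]. We ask whether it survives the introduction of a global process, and we prove that it does not.

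### A. Performance Measure in the Many-Arm Limit

Take $N$ copies of each of $K$ arms and allow $N$ plays per slot. Let $g_N$ be the optimal long-run reward per available play, and let $g_\infty=\lim_N g_N$. The case $N=1$ is the single-play problem.

As $N$ grows, the player can divide the copies of an arm among actions in any proportion, so the problem becomes convex. In the classic RMAB this removes the difficulty found in [3]. Under a mixing condition, efficient policies come within $O(1/\sqrt N)$ of $g_\infty$ [5], [6]. With a global process the limit is still convex, but the randomness shared by the arms does not average out. The question is whether $g_\infty$ can still be computed, or attained, efficiently.

### B. Main Results

1) *A Dichotomy over Global Processes:* With one global state, $g_\infty$ can be approximated to inverse-polynomial accuracy in polynomial time. For every other irreducible aperiodic global chain this task is PSPACE-complete, even when all local transition probabilities are at least inverse-polynomial.

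2) *Inapproximability:* For fully observed controlled arms, it is PSPACE-hard to distinguish $g_1\ge1-\epsilon$ from $g_\infty\le\epsilon$ (Theorem 1). The arms are identical, the rewards are $0$ or $1$, and the only constraint is the number of plays. Under quasi-polynomial reductions the gap is almost polynomial.

3) *Hardness without Control:* The limit remains PSPACE-hard when playing an arm only reveals its state, which is the feedback model of [1] (Theorem 2).

4) *Consequences for Learning:* Unless PSPACE = BPP, no efficient algorithm has regret per play that vanishes polynomially in the population size and the horizon. This holds even if the algorithm is given the dynamics (Corollary 2).

### C. Related Work

The closest work is that of Brown and Zhang [8], who study many projects that share a resource and an exogenous Markov signal. They show that Lagrange multipliers depending on the whole signal history give asymptotic optimality, whereas multipliers depending only on the current signal generally do not. Our results show that the obstruction applies to every efficient method. Index policies for Markov-modulated arms appear in [9], for a rapidly varying environment, and in [10]. Without a global process, regret against the optimal policy is studied in [11], [12], and against the myopic policy in [13].

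The many-arm limit is a multistage stochastic linear program, a class whose complexity is studied in [14], [15]. Hardness for the general class would not give our results, because our programs conserve probability mass, have bounded nonnegative rewards, and couple the arms through one cardinality constraint per slot.

Our reduction uses the interactive proof for PSPACE [16]–[18], which was applied to stochastic optimization in [19]. Reducing a claim to one value of a low-degree extension comes from [20], and computing that value in one pass comes from [21]. The test in Section III-C resembles the partition systems of [22]. The arm in Section III-D is a variant of the inspection problem of [23].

## II. System Model and Problem Formulation

The global process $\{s_t\}_{t\ge0}$ is an irreducible aperiodic Markov chain on a finite set $\mathcal S$, with rational transition matrix $P_S$. It is fixed throughout, and constants may depend on it.

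An instance consists of $K$ arms with rational data. Arm $i$ has a finite local state space $\mathcal X^i$, rewards $r^i(s,x)\in[0,1]$, and transition matrices $P^i_{s,a}$. Here $a=1$ if the arm is played and $a=0$ otherwise. The *$N$-fold system* contains $N$ copies of each arm. Slot $t\ge1$ proceeds as follows.

1. The player selects at most $N$ arms.
2. The global state $s_t$ is drawn and observed.
3. Each selected arm pays $r^i(s_t,x)$, where $x$ is its local state.
4. All arms move independently according to $P^i_{s_t,a}$.

We consider two classes of arms.

- *Controlled arms* [2]: all local states are visible before each selection.
- *Sensing arms* [1]: $P^i_{s,0}=P^i_{s,1}$, and a local state is seen only when the arm is played.

The model of [1] attaches a local chain to each global state without specifying how these chains are linked when the global state changes. We let the local state carry over, as is usual for Markov-modulated systems.

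An instance is *regular* if its smallest local transition probability $\delta$ is positive. Its *size* $n$ is the length of its description plus $\lceil1/\delta\rceil$. A polynomial-time algorithm may therefore spend time polynomial in the mixing time.

An initial condition $\xi$ specifies $s_0$ and independent initial laws for the arms. Let $V_N(T;\xi)$ be the optimal expected reward in $T$ slots, divided by $N$, over all randomized history-dependent policies. Define
$$g_N\triangleq\lim_{T\to\infty}V_N(T;\xi)/T,\qquad g_\infty\triangleq\sup_N g_N .$$
Let $\tau$ be the largest mean hitting time of the global chain, and let $B\triangleq\lceil K/\delta+\tau\rceil$.

**Proposition 1.** *For a regular instance of either class, $g_N$ exists, is independent of $\xi$, and satisfies*
$$|V_N(T;\xi)-Tg_N|\le B, \tag{1}$$
$$g_1\le g_N\le g_\infty\le g_N+\sqrt{2\ln(KBN^2)/N}+3/N. \tag{2}$$
*The value $g_\infty$ can be computed to within $\epsilon$ in space $\mathrm{poly}(n,1/\epsilon)$. If $|\mathcal S|=1$, it can be computed to within $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$.*

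The proof, given in Appendix A, adapts the relaxation of [8] and the couplings of [5], [6].

From now on we assume $|\mathcal S|\ge2$. Choose $\ell_0$ such that $P_S^{\ell_0}$ is positive. Its entries are then smaller than one, so path probabilities decay geometrically. Hence for each $\beta\in(0,1/2]$ there is a length $\ell(\beta)=O(\log(1/\beta))$ such that every word $\omega$ satisfies
$$\mathbb P\big((s_{t+1},\dots,s_{t+\ell(\beta)})=\omega\mid\text{history up to }t\big)\le\beta. \tag{3}$$
In particular, $1/\beta\le|\mathcal S|^{\ell(\beta)}\le\beta^{-O(1)}$.

## III. The Hard Instances

### A. Design Principles

A single arm has polynomially many states and cannot remember a long global path. Different arms, however, can remember different functions of the same path. We use this shared memory to run an interactive proof. The player is the prover, the global process supplies the challenges, some arms act as verifiers, and others act as witnesses of what the challenges were.

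Arms interact only by competing for plays, so a false claim must be punished by congestion. A conflict between two arms costs at most a factor of two, since the player can serve half the copies of each. To obtain a large gap, we make many arms need disjoint slots when their claims are true and a common slot when their claims are false.

We first build *frames*. A frame is an instance with a finite horizon $H$, fixed initial local states, and explicitly listed time-dependent transitions and rewards. It need not be regular. Let $U_N(s)$ be the optimal expected reward of its $N$-fold system, divided by $N$, when $s_0=s$.

### B. Description of the Dialogue

**Definition 1.** A *dialogue* has $R$ rounds. In round $e$, a prover sends a message $m_e$ from a finite set $\mathcal M$. A challenge $c_e\in\mathcal S^{\ell_e}$ is then read from the next $\ell_e$ global states. The dialogue specifies the following deterministic automata, whose tables may depend on $e$.

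- A *verifier* has states in $\mathcal Q$ and updates $q_e=\Gamma_e(q_{e-1},m_e,c_e)$. At the end it either rejects or outputs a *claim* $v$ in a finite set $\Sigma$, where $|\Sigma|\ge2$.
- One automaton reads only the challenges and outputs an *address* $\rho$ in a finite set $\mathcal A$.
- For each $\alpha\in\mathcal A$, one automaton reads only the challenges and outputs a value $A_\alpha\in\Sigma$.

The *correct value* is $v^*\triangleq A_\rho$. The prover *wins* if the verifier outputs $v^*$.

A prover may use past global states and independent randomness. The dialogue is *complete* if some prover wins for all challenges. It is *$\eta$-sound* if every prover wins with probability at most $\eta$, from every initial global state and for any fixed delays between challenges.

### C. Description of the Controlled Frame

Fix a dialogue and an integer $k\ge1$. A *role* consists of a set $I\subseteq\{1,\dots,k\}$ and an address $\alpha_j\in\mathcal A$ for each $j\in I$. There are $K=(1+|\mathcal A|)^k$ roles. The frame has $K$ identical deterministic arms and four stages. An arm that *retires* pays nothing for the rest of the frame.

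1) *Enrollment.* There is one slot for each role. An arm takes the role of the first of these slots in which it is played, and retires if there is none. Thus at most $N$ arms take each role.

2) *Runs.* The dialogue is run $k$ times in succession. Each round has one slot for every pair (role, message), followed by the challenge slots. In run $j$ an arm behaves as follows.

- If $j\in I$, it is a witness. It computes $\rho$ and $A_{\alpha_j}$. It retires if $\rho\ne\alpha_j$, and otherwise stores $v_j=A_{\alpha_j}$.
- If $j\notin I$, it runs the verifier. Its message in each round is given by the first slot of its own role in which it is played. It retires if it receives no message or the verifier rejects. Otherwise it stores the claim as $v_j$.

3) *Test.* There is one slot for each $w\in\Sigma^k$. An arm *needs* slot $w$ if
$$\{j:w_j=v_j\}=I. \tag{4}$$
It retires if it is not played in some slot that it needs.

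4) *Payoff.* Let $D$ be the total length of the first three stages. For each set $I$ there is a window of $D$ slots in which unretired arms with that set pay $1$ when played.

All other rewards are $0$, and $H=(1+2^k)D$.

### D. Description of the Sensing Frame

Sensing arms ignore the player, so they cannot receive messages. We encode the messages in the times at which an arm is inspected.

The frame begins with one idle slot. Round $e$ has one slot $(e,q,m)$ for each $q\in\mathcal Q$ and $m\in\mathcal M$, followed by its challenge slots. After the last round come one *value slot* for each $v\in\Sigma$, one *final slot*, and two *payoff slots* labeled $0$ and $1$.

The slots $(e,q,m)$, the value slots and the final slot are called *nodes*. Number them $1,\dots,M$ in time order, and add a fictitious node $0$. The following pairs of nodes are *legal*:

- node $0$ followed by $(1,q_0,m)$;
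- $(e,q,m)$ followed by $(e+1,\Gamma_e(q,m,c_e),m')$;
- $(R,q,m)$ followed by the value slot $v$, if the state $\Gamma_R(q,m,c_R)$ outputs $v$;
- a value slot followed by node $M$.

For $j\le j'$, let $\Delta(j,j')=0$ if $j=j'$ or the pair is legal, and let $\Delta(j,j')=1$ otherwise. For $1\le\theta\le j$ define
$$C(\theta,j)\triangleq1+\Delta(\theta-1,j)-\Delta(\theta,j)\in\{0,1,2\}. \tag{5}$$
This depends on the global path only through the last challenge before node $j$.

The *main arm* records the current and previous challenges and is initially *quiet*. If it is still quiet just before node $j$, it *changes* with probability $1/(M-j+1)$. It then stores $\theta=j$ and a fair bit $\sigma$. Thus $\theta$ is uniform on $\{1,\dots,M\}$. With $\epsilon_0\triangleq1/(8M)$, the main arm pays:

- at node $j$, the amount $1/2$ if it is quiet and $1/2-\epsilon_0C(\theta,j)$ otherwise;
- at the payoff slot labeled $\sigma$, the amount $1$;
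- in all other slots, $0$.

There is also one *witness arm* for each $\alpha\in\mathcal A$, which computes $\rho$ and $A_\alpha$. It pays $1$ at the value slot $v$ if $\rho=\alpha$ and $v\ne A_\alpha$. In all other cases it pays $1/2$.

## IV. Complexity Analysis

Deciding whether a quantified Boolean formula $\Phi$ is true is PSPACE-complete [24]. The following theorems hold for every fixed global chain with $|\mathcal S|\ge2$.

**Theorem 1.** *Given $\Phi$ and an integer $\kappa\ge1$, one can construct in time $|\Phi|^{O(\kappa)}$ a regular instance with identical controlled arms and rewards in $\{0,1\}$ such that*
$$\Phi\text{ true}\ \Rightarrow\ g_1\ge1-2^{-\kappa},\qquad \Phi\text{ false}\ \Rightarrow\ g_\infty\le2^{-\kappa}.$$

**Theorem 2.** *Given $\Phi$, one can construct in polynomial time a regular instance with sensing arms, of size $n$, and a rational number $g$ such that*
$$\Phi\text{ true}\ \Rightarrow\ g_1\ge g+1/n,\qquad \Phi\text{ false}\ \Rightarrow\ g_\infty\le g.$$

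By (2), each of these bounds holds for all population sizes at once.

*Proof of Theorems 1 and 2:* Lemma 1 turns the formula into a dialogue. Lemmas 2 and 3 evaluate the two frames. Lemma 4 turns a frame into a regular instance.

**Lemma 1.** *For each fixed $\eta\in(0,1)$, a polynomial-time algorithm maps $\Phi$ to a dialogue, with all tables listed explicitly, that is complete if $\Phi$ is true and $\eta$-sound if $\Phi$ is false.*

The proof is given in Appendix B.

**Lemma 2.** *Let $b_0=\lceil4\log_2(1+|\mathcal S|)\rceil$. In the controlled frame, a complete dialogue gives $U_1(s)\ge(1-2^{-k})H$ for all $s$. A $6^{-b_0}$-sound dialogue gives $U_N(s)\le2^{-k/2}H$ for all $N$ and $s$.*

**Lemma 3.** *Let $U=(H+|\Sigma|)/2-\epsilon_0$. In the sensing frame, a complete dialogue gives $U_1(s)\ge U$ for all $s$. A $\frac12$-sound dialogue gives $U_N(s)\le U-1/(16M^2)$ for all $N$ and $s$.*

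The proofs are given in Appendices C and D.

**Lemma 4.** *Given a frame and a number $\gamma$ with $1/\gamma\in\mathbb N$, one can construct a regular instance of the same class such that, for all $N$,*
$$g_1\ge\min_sU_1(s)/H-\gamma,\qquad g_N\le\max_sU_N(s)/H+\gamma.$$
*The construction time and the size $n$ are polynomial in the size of the frame and $1/\gamma$, and $n\ge1/\gamma$. No new reward values are introduced, and identical arms remain identical.*

The proof is given in Appendix E.

For Theorem 1, take $\eta=6^{-b_0}$, $k=2\kappa+2$ and $\gamma=2^{-\kappa-1}$. An arm of the controlled frame stores its role, $k$ values, one message, one challenge and at most two automaton states. The frame therefore has size $|\Phi|^{O(k)}$. Lemmas 2 and 4 give $g_1\ge1-2^{-k}-\gamma\ge1-2^{-\kappa}$ if $\Phi$ is true, and $g_\infty\le2^{-k/2}+\gamma=2^{-\kappa}$ otherwise.

For Theorem 2, take $\eta=1/2$, $\gamma=1/(48M^2H)$ and $g=U/H-2\gamma$. Lemmas 3 and 4 give $g_1\ge g+\gamma\ge g+1/n$ if $\Phi$ is true, and $g_\infty\le U/H-3\gamma+\gamma=g$ otherwise. ∎

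## V. Consequences for Planning and Learning

**Corollary 1.** *Fix $\epsilon\in(0,1/2)$ and consider regular instances with identical controlled arms.*

1. *Distinguishing $g_1\ge1-\epsilon$ from $g_\infty\le\epsilon$ is PSPACE-complete.*
2. *If $g_\infty$ can be approximated within a factor $2^{\log^{1-\epsilon}n}$ in polynomial time, then every problem in PSPACE can be solved in quasi-polynomial time.*

*Proof:* Part 1 follows from Theorem 1 with constant $\kappa$ and from Proposition 1. For part 2, take $\kappa=\lceil\log^c|\Phi|\rceil$, where $(c+1)(1-\epsilon)<c$. Then $\log n=O(\log^{c+1}|\Phi|)$, so $\log^{1-\epsilon}n=o(\kappa)$. The approximation therefore decides $\Phi$ in quasi-polynomial time. ∎

For $\mu\in(0,1]$, define the *$\mu$-regret* of a policy as $\mu NTg_N$ minus its expected reward in $T$ slots. The case $\mu=1$ is the regret against the optimal policy.

**Corollary 2.** *Suppose a randomized policy is given the instance, uses time $\mathrm{poly}(n,N,t)$ in slot $t$, and on all regular instances has $\mu$-regret at most*
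$$\mathrm{poly}(n)\,\big(N^{-c}+T^{-c}\big)\,NT$$
*for a constant $c>0$. If this holds for controlled arms with some constant $\mu>0$, or for sensing arms with $\mu=1$, then PSPACE = BPP.*

*Proof:* Use Theorem 1 with $2^{-\kappa}\le\mu/4$, or Theorem 2. The lower bound on $\mu g_N$ for true formulas exceeds the upper bound on $g_N$ for false formulas by at least $\mu/2$ or $1/n$, respectively. The expected reward of the policy, divided by $NT$, is at least $\mu g_N-\mathrm{poly}(n)(N^{-c}+T^{-c})$. By (1), it is at most $g_N+B/T$. Polynomially large $N$ and $T$ make both error terms smaller than a quarter of the gap. Averaging polynomially many simulations then decides $\Phi$ with high probability. ∎

*Remark 1.* In [1], rewards are positive and identify the states. This can be arranged in Theorem 2 by perturbing the rewards by much less than the gap, since each $g_N$ changes by at most the size of the perturbation.

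*Remark 2.* The fraction $1/K$ of arms played in Theorem 1 tends to zero with $n$. This is necessary unless PSPACE has quasi-polynomial time algorithms. By (2), $N=O(\epsilon^{-2}\log(n/\epsilon))$ copies determine $g_\infty$ to within $\epsilon$. For fixed $K$ and $\epsilon$, dynamic programming on the resulting $n^{KN}$ joint states takes quasi-polynomial time.

## VI. Conclusion

Letting the number of arms grow makes the classic RMAB tractable. We showed that this fails under every nontrivial irreducible aperiodic global process, although the limit is convex and is approached quickly. Efficient guarantees for this model must therefore use a weaker benchmark, as in [1], or assume more than polynomial mixing. We leave open whether the factor in Corollary 1 can be raised to a power of $n$.

## Appendix A: Proof of Proposition 1

**Step 1: The initial condition.** Let $\xi,\xi'$ be initial conditions. Starting from $\xi$, the player waits until the global chain reaches the state specified by $\xi'$. This takes at most $\tau$ slots on average. She then pairs each arm with a virtual arm started from $\xi'$, and follows an optimal policy for the virtual system.

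Paired arms receive the same action. By regularity, they can be coupled so that equal states stay equal and unequal states become equal with probability at least $\delta$. The player can implement this coupling. Whenever she sees a real state, she draws the virtual state from its conditional law given the real state, her earlier observations of the pair, the actions and the global path.

Each pair disagrees in at most $1/\delta$ slots on average, and each slot of waiting loses at most $N$ reward. Hence $V_N(T;\xi)\ge V_N(T;\xi')-B$.

Given the player's history, the local states are independent. For a sensing arm, the conditional law is obtained by propagating its last observed state, or its initial law, along the global path. Every history thus defines a new initial condition. It follows that $\sup_\xi V_N(T;\xi)$ is subadditive in $T$ and $\inf_\xi V_N(T;\xi)$ is superadditive. The two differ by at most $B$. By Fekete's lemma they have a common growth rate $g_N$, and $Tg_N$ lies between them. This proves (1). Running $N$ single-play systems separately gives $g_1\le g_N$.

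**Step 2: A linear program.** Let all copies of arm $i$ start in the same known state. The *information state* $y$ of a controlled arm is its local state. That of a sensing arm is its last known state together with the slot to which this state refers.

Write $h_t=(s_1,\dots,s_t)$. Given the player's history and $s_t$, the expected reward $\bar r_t$ of an arm and the law $Q_t$ of its next information state depend only on $i,y,a$ and $h_t$. Let $V_\infty(T)$ be the maximum of
$$\mathbb E\sum_{t=1}^T\sum_{i,y}x_t(i,y,1\mid h_{t-1})\,\bar r_t(i,y,h_t)$$
over nonnegative $x$ such that $x_1$ gives unit mass to the initial state of each arm and
$$\sum_{a'}x_{t+1}(i,y',a'\mid h_t)=\sum_{y,a}x_t(i,y,a\mid h_{t-1})\,Q_t(y'\mid i,y,a,h_t),$$
$$\sum_{i,y}x_t(i,y,1\mid h_{t-1})\le1 .$$

Given a policy, let $x_t(i,y,a\mid h_{t-1})$ be the conditional expected fraction of copies of arm $i$ with information state $y$ and action $a$. Since $s_t$ is independent of the player's history given $h_{t-1}$, this point is feasible and has the same value as the policy. Thus $V_N\le V_\infty\le T$.

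**Step 3: Rounding.** Take an optimal $x$, and retain each arm independently with probability $1-\epsilon$. Each retained arm requests a play with probability $x_t(i,y,1\mid h_{t-1})/\sum_ax_t(i,y,a\mid h_{t-1})$.

Suppose first that all requests are granted. Given the global path, the arms are then independent, and the retained arms have marginals $x$. The expected number of requests in a slot is at most $(1-\epsilon)N$. By the Chernoff bound, this number exceeds $N$ with probability at most $e^{-\epsilon^2N/2}$.

The actual player grants requests until the first overflow and then stops. An overflow loses at most $NKT$ reward, so
$$V_N(T)\ge(1-\epsilon)V_\infty(T)-KT^2e^{-\epsilon^2N/2}. \tag{6}$$
With (1) and $V_{N'}\le V_\infty$, we obtain, for all $N'$,
$$g_{N'}-g_N\le\epsilon+2B/T+KTe^{-\epsilon^2N/2}.$$
Taking $T=BN$ and $\epsilon=\sqrt{2\ln(KBN^2)/N}$ proves (2). If this $\epsilon$ is at least one, (2) is trivial.

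**Step 4: Computation.** By (1) and (2), it suffices to compute $V_N(T)$ for polynomially large $N$ and $T$. The decision tree has polynomial depth, and its histories and values have polynomial bit length. Depth-first evaluation therefore uses polynomial space.

Letting $N\to\infty$ in (1) and (6) gives $|V_\infty(T)-Tg_\infty|\le B$. If $|\mathcal S|=1$, there is only one global path, so the linear program has size $\mathrm{poly}(n,T)$ and is solvable in polynomial time. ∎

## Appendix B: Proof of Lemma 1

**Step 1: Arithmetization.** Write $\Phi=Q_1z_1\cdots Q_\nu z_\nu\,\varphi$, where $\varphi$ is a conjunction of clauses with at most three literals. We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of a variable by fresh innermost existential variables, and link these to the original by a cycle of implications.

Represent a literal by $z_i$ or $1-z_i$, a clause by $1-\prod(1-\text{literal})$, and $\varphi$ by the product $f$ of its clauses. For a polynomial $F$, let $F^0,F^1$ denote its restrictions to $z_i=0,1$. Following [18], define
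$$\forall_iF=F^0F^1,\qquad \exists_iF=1-(1-F^0)(1-F^1),\qquad \mathrm{Lin}_iF=(1-z_i)F^0+z_iF^1.$$
Let $O_1,\dots,O_J$ list the quantifiers of $\Phi$ in order, each followed by $\mathrm{Lin}_1,\dots,\mathrm{Lin}_\nu$. Set $f_J=f$ and $f_{j-1}=O_jf_j$.

Every quantifier acts on a multilinear polynomial, so each $f_j$ has degree at most three in each variable. Linearization preserves values at Boolean points. Hence $f_0$ is the constant $1$ if $\Phi$ is true and $0$ otherwise. If $O_j$ acts on the variable $z_{i_j}$, we write $O_jF=\Psi_j(z_{i_j},F^0,F^1)$.

**Step 2: A first phase with small memory.** This phase has $R_1$ rounds, where $R_1$ is $2J$ plus the number of literals in $\varphi$. Let $\beta=\eta/(6R_1)$, and let $p$ be the least prime above $|\mathcal S|^{\ell(\beta)}$. Challenges have length $\ell(\beta)$ and are identified with distinct integers in $[0,p)$.

The protocol refers to a point $z\in\mathbb F_p^\nu$, initially zero, which the verifier does not store. The verifier instead keeps an integer $u$, initially zero, and obtains coordinates of $z$ through *reads*. In a read of $z_i$, the prover sends an integer $y\in[0,p)$, a challenge $c$ is drawn, and the verifier adds the integer $yc$ to $u$.

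The verifier starts with $v=1$. For $j=1,\dots,J$ it performs two rounds.

1. It reads $z_{i_j}$ and receives $y$.
2. It receives a polynomial $h$ over $\mathbb F_p$ of degree at most three, and rejects unless $\Psi_j(y,h(0),h(1))=v$. On the challenge $c$ it sets $v=h(c)$. The coordinate $z_{i_j}$ becomes $c$.

It then reads the variables of each clause in turn, multiplies the resulting clause values, and rejects unless the product is $v$. It stores only $u<R_1p^2$ and a constant number of field elements, so it has polynomially many states.

Let $u^*$ be the value that $u$ would have if all reads were truthful. If $\Phi$ is true, the prover answers reads truthfully and sends the restriction $h^*$ of $f_j$ to the coordinate $i_j$ through $z$. Then there is no rejection and $u=u^*$.

Suppose $\Phi$ is false. Call a round *exceptional* in either of the following cases.

- It is an untruthful read, and afterwards the partial sums of $u$ and $u^*$ are equal.
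- The prover sends $h\ne h^*$, and $h(c)=h^*(c)$.

Given the past and the message, at most three challenges make a round exceptional. By (3), some round is exceptional with probability at most $3\beta R_1=\eta/2$.

Assume that no round is exceptional and that $u=u^*$ at the end. Then all reads were truthful, since the last untruthful read would have left a permanent discrepancy. Initially $v\ne f_0(z)$. If $v\ne f_{j-1}(z)$ and the verifier does not reject, then $h\ne h^*$, and so $v\ne f_j(z)$ after the update. The final check therefore fails. Thus
$$\mathbb P(\text{no rejection and }u=u^*)\le\eta/2. \tag{7}$$

Each coordinate that is read equals either zero or the challenge of a known earlier round. Hence, for a known set $E$ of pairs of rounds,
$$u^*=\sum_{(e,e')\in E}c_ec_{e'}. \tag{8}$$

**Step 3: A second phase with few challenges.** We reduce the claim $u=u^*$ to one value, using challenges of total length $O(\log|\Phi|)$. Set
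$$\Lambda=\lceil\log_2(R_1p^2)\rceil,\qquad d=\lceil\sqrt\Lambda\,\rceil,\qquad b=\lceil\Lambda/\log_2d\rceil,\qquad \beta'=\eta/(10\Lambda^2).$$
Then $\Lambda=O(\log|\Phi|)$, $d\le\Lambda$, $b\le\Lambda$ and $d^b\ge R_1$. Challenges now have length $\ell(\beta')$. They are identified with the integers in $[0,W)$, where $W=|\mathcal S|^{\ell(\beta')}=\Lambda^{O(1)}$ and $W>2d$.

In the first round the message is ignored, and the challenge selects a prime $p'$ among the first $W$ primes above $W$. By Chebyshev's bound these primes are $\Lambda^{O(1)}$. If $u\ne u^*$, then $0<|u-u^*|<2^\Lambda$, so $p'$ divides $u-u^*$ with probability at most $\Lambda\beta'$.

Let $G=\{0,\dots,d-1\}$, and label the rounds of the first phase by distinct points of $G^b$. Let $\psi_e$ be the polynomial over $\mathbb F_{p'}$, of degree less than $d$ in each of $b$ variables, that equals $1$ at the label of $e$ and $0$ elsewhere on $G^b$. Define
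$$\hat c(\mathbf x)=\sum_{e\le R_1}c_e\psi_e(\mathbf x),\qquad F(\mathbf x,\mathbf x')=\hat c(\mathbf x)\,\hat c(\mathbf x')\sum_{(e,e')\in E}\psi_e(\mathbf x)\psi_{e'}(\mathbf x').$$
The polynomial $F$ has degree less than $2d$ in each variable. By (8), its sum over $G^{2b}$ is $u^*\bmod p'$.

The verifier sets $v=u\bmod p'$ and runs the sum-check protocol [16] for $2b$ rounds. In each round it receives a polynomial $h$ of degree less than $2d$, rejects unless $\sum_{y\in G}h(y)=v$, and sets $v=h(c)$. It outputs the final $v$.

The truthful message is obtained from $F$ by fixing the earlier variables to their challenges and summing the later variables over $G$. If $v$ is wrong, an accepted message differs from the truthful one. In that case $v$ remains wrong except with probability at most $2d\beta'$.

The address $\rho=(p',\mathbf x,\mathbf x')$ is the list of challenges of the second phase. For an address $\alpha=(p',\mathbf x,\mathbf x')$, let $A_\alpha=F(\mathbf x,\mathbf x')$. Let $\Sigma$ consist of the nonnegative integers below the largest possible $p'$.

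If $\Phi$ is true, the truthful prover always wins. If $\Phi$ is false, (7) shows that any prover wins with probability at most
$$\eta/2+\Lambda\beta'+4bd\beta'\le\eta/2+5\Lambda^2\beta'=\eta .$$

**Step 4: Size.** There are $W^{2b+1}=2^{O(b\log\Lambda)}=2^{O(\Lambda)}$ addresses, and $\Lambda^{O(d)}=2^{O(\Lambda)}$ messages in the second phase. Both numbers are polynomial in $|\Phi|$. The automaton for $\rho$ stores the challenges of the second phase. For fixed $\alpha$, the automaton for $A_\alpha$ maintains the two running sums $\hat c(\mathbf x)$ and $\hat c(\mathbf x')$ modulo $p'$. All tables can be written in polynomial time. ∎

## Appendix C: Proof of Lemma 2

Let $v_j^*$ be the correct value of run $j$.

**Step 1: Complete dialogue.** Let $N=1$. The player enrolls one arm in each role and sends the winning prover's messages to every arm acting as a verifier. This is feasible because different roles use different slots.

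After the runs, exactly one arm is unretired for each set $I$, namely the arm whose addresses were all correct. It holds $v_j=v_j^*$ for all $j$. By (4), slot $w$ is needed only by the arm with $I=\{j:w_j=v_j^*\}$. All $2^k$ arms therefore pass the test, and the reward is $2^kD\ge(1-2^{-k})H$.

**Step 2: Sound dialogue.** Fix $N$, the initial global state and a policy, and let $\eta=6^{-b_0}$. For an arm that is unretired after the runs, define its *lucky set*
$$L=\{j\notin I:v_j=v_j^*\}.$$
Let $Z_L$ be the number of arms with lucky set $L$ that pass the test. The total reward is at most $D\sum_LZ_L$. We bound $Z_L$ in two ways.

First, choose $w$ with $w_j=v_j^*$ for $j\notin L$ and $w_j\ne v_j^*$ for $j\in L$. Any arm with lucky set $L$ satisfies:

- $w_j=v_j^*=v_j$ for $j\in I$;
- $w_j\ne v_j^*=v_j$ for $j\in L$;
- $w_j=v_j^*\ne v_j$ for all other $j$.

Every such arm needs this same slot $w$, whatever its role. Hence $Z_L\le N$.

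Second, let $\pi(\alpha)$ be the maximum, over the global state at the start of a run, of the probability that the run has address $\alpha$. Bounding the maximum by a sum gives $\sum_\alpha\pi(\alpha)\le|\mathcal S|$.

Condition on the enrollment and fix an arm. To be counted in $Z_L$, it must have the correct address in each run $j\in I$ and win each run $j\in L$, with $I\cap L=\emptyset$. Given the history before run $j$, these events have probabilities at most $\pi(\alpha_j)$ and $\eta$, respectively. The arm is therefore counted with probability at most $\eta^{|L|}\prod_{j\in I}\pi(\alpha_j)$. Since each role has at most $N$ arms,
$$\mathbb E[Z_L]\le N\eta^{|L|}\sum_I|\mathcal S|^{|I|}=N\eta^{|L|}(1+|\mathcal S|)^k.$$

Combining the two bounds through $\min\{1,x\}\le x^{1/b_0}$ gives $\mathbb E[Z_L]\le N2^{k/4}6^{-|L|}$. As $(7/6)^4<2$,
$$U_N(s)\le D\,2^{k/4}(7/6)^k\le D\,2^{k/2}\le2^{-k/2}H .\qquad ∎$$

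## Appendix D: Proof of Lemma 3

Let $\lambda_t$ be the largest reward offered by a witness arm in slot $t$. It equals $1$ at the value slots $v\ne v^*$ and $1/2$ elsewhere. Thus
$$\sum_t\lambda_t=(H+|\Sigma|-1)/2 .$$
Define the *surplus* $Y$ of a copy of the main arm as the sum, over the slots in which it is played, of its reward minus $\lambda_t$.

The total reward is at most $N\sum_t\lambda_t$ plus the surpluses of the $N$ copies. For $N=1$, equality holds if the best witness is played whenever the main arm is not. The player can do this because the witness states are determined by the past global path.

Plays before the payoff slots have nonpositive surplus. The payoff slots contribute at most $1/2$.

We also need one identity. Let $0=j_0<j_1<\dots<j_r=M$ be nodes, and let $j(\theta)$ be the first of them that is at least $\theta$. The sum of (5) over $j_{i-1}<\theta\le j_i$ telescopes, which gives
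$$\frac1M\sum_{\theta=1}^MC(\theta,j(\theta))=1+\frac1M\sum_{i=1}^r\Delta(j_{i-1},j_i). \tag{9}$$

**Step 1: Complete dialogue.** The player inspects the main arm at the nodes describing the winning prover's run, then at the value slot $v^*$, and then at node $M$. She stops inspecting as soon as she sees the change, and later plays the main arm at the payoff slot $\sigma$.

All consecutive pairs in this schedule are legal, and $\theta$ is independent of the global path. By (9), $\mathbb E[Y]=1/2-\epsilon_0$. Hence $U_1(s)\ge U$.

**Step 2: Sound dialogue.** Fix a policy and one copy of the main arm. Let $\mathcal E$ consist of the global path, the player's randomness and the trajectories of all other arms. No arm is affected by plays, so the pair $(\theta,\sigma)$ of this copy is independent of $\mathcal E$.

Let $\mathcal T$ be the set of slots, up to and including node $M$, in which the copy is played when $\theta=M$. This set is determined by $\mathcal E$, and whether it contains slot $t$ is decided before $s_t$ is drawn. For any $\theta$, the actual plays of the copy agree with $\mathcal T$ up to and including the first play that reveals the change. There are three cases.

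1. *$\mathcal T$ contains a slot that is not a node, or a value slot other than $v^*$.* When $\theta=M$, this play has surplus $-1/2$. Hence $\mathbb E[Y\mid\mathcal E]\le1/2-1/(2M)$.

2. *$\mathcal T$ does not contain node $M$.* When $\theta=M$, the bit $\sigma$ is unknown at the first payoff slot. That slot then has expected surplus $0$, and the second has expected surplus at most $1/4$. Hence $\mathbb E[Y\mid\mathcal E]\le1/2-1/(4M)$.

3. *Otherwise, $\mathcal T$ consists of nodes $j_1<\dots<j_r=M$.* The play that reveals the change has surplus $-\epsilon_0C(\theta,j(\theta))$. By (9),
$$\mathbb E[Y\mid\mathcal E]\le\frac12-\epsilon_0-\frac{\epsilon_0}M\sum_i\Delta(j_{i-1},j_i).$$

Since $1/(4M)=2\epsilon_0$, we always have $\mathbb E[Y\mid\mathcal E]\le1/2-\epsilon_0$. The bound improves by $\epsilon_0/M$ unless $\mathcal T$ is a path of legal pairs from node $0$ through the value slot $v^*$.

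Consider the prover who sends, in each round, the message of the first node of $\mathcal T$ in that round, or a default message if there is none. This prover uses no future global states, and it wins whenever $\mathcal T$ is such a path. By soundness, this event has probability at most $1/2$. Therefore
$$\mathbb E[Y]\le\frac12-\epsilon_0-\frac1{16M^2}.$$
Summing over the $N$ copies completes the proof. ∎

## Appendix E: Proof of Lemma 4

**Step 1: Construction.** Let $\beta=\gamma/(2H)$ and $\ell=\ell(\beta)$. Fix a word $\omega$ of length $\ell$ that the global chain can follow with positive probability.

An *ideal* arm stores the last $\ell$ global states, a clock in $\{1,\dots,H\}$, and a local state of the frame. It follows the frame. It restarts the frame after clock value $H$, and also whenever the stored word becomes $\omega$.

A *real* arm makes the ideal transition with probability $1-\zeta$. Otherwise it *jumps* to a uniformly random state. Here
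$$\zeta=\frac{\gamma}{2K\Theta},\qquad \Theta=(\ell+\ell_0)\,p_{\min}^{-(\ell+\ell_0)},$$
and $p_{\min}$ is the smallest positive entry of $P_S$.

The real arms form the required instance. Since $\ell=O(\log(2H/\gamma))$, the number of states and $1/\zeta$ are polynomial. The smallest transition probability is $\zeta/\max_i|\mathcal X^i|\le\gamma$, which gives the claims on $n$.

By (1), we may choose the initial condition freely. Let the global chain be stationary, and start all arms at the beginning of the frame with the correct stored word. By (3), each slot ends an occurrence of $\omega$ with probability at most $\beta$.

Call a real arm *disturbed* at slot $t$ if it jumped in some slot $t'<t$ and no occurrence of $\omega$ lies strictly between $t'$ and $t$. When an arm ceases to be disturbed, it has just restarted, and it is in the same state as its ideal counterpart.

Given the past, every block of $\ell+\ell_0$ slots contains $\omega$ with probability at least $p_{\min}^{\ell+\ell_0}$. Summing over $t'$, we obtain
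$$\mathbb P(\text{a given arm is disturbed at slot }t)\le\zeta\Theta=\gamma/(2K). \tag{10}$$

**Step 2: Upper bound.** A player of the ideal system can imitate any policy for the real system. She draws the jumps herself, simulates the disturbed arms privately, and uses the ideal arms in place of the undisturbed ones. By (10), she loses at most $N\gamma/2$ per slot in expectation.

In the ideal system, all arms restart together at stopping times of the global chain. The stretch between two restarts is an initial part of a frame. Since rewards are nonnegative, its conditional expected reward is at most $N\max_sU_N(s)$. The expected number of stretches that begin in the first $T$ slots is at most $T/H+1+\beta T$. As $U_N(s)\le H$,
$$g_N\le\max_sU_N(s)/H+\beta H+\gamma/2=\max_sU_N(s)/H+\gamma .$$

**Step 3: Lower bound.** Let $N=1$. The player can determine the ideal restart times from the global path. At each of them she starts afresh with an optimal frame policy, extended arbitrarily to observations that are impossible in the frame.

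In the ideal system, at least $T/H$ stretches begin in the first $T$ slots. Each would have conditional expected reward at least $\min_sU_1(s)$ if it ran to completion. Each interruption, by $\omega$ or by the horizon, loses at most $H$. The expected reward is therefore at least
$$T\min_sU_1(s)/H-H(\beta T+1).$$

Drive the real and ideal systems with the same randomness, apart from the jumps. In a slot where no arm is disturbed, the two systems have agreed since the last occurrence of $\omega$, or since the start. By (10), the real system loses at most $\gamma/2$ per slot in expectation. Hence
$$g_1\ge\min_sU_1(s)/H-\beta H-\gamma/2=\min_sU_1(s)/H-\gamma .\qquad ∎$$

## References

[1] T. Gafni, M. Yemini, and K. Cohen, "Learning in restless bandits under exogenous global Markov process," arXiv:2112.09484, 2021.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

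[3] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, no. 2, 1999.

[4] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, no. 3, 1990.

[5] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," in *NeurIPS*, 2023.

[6] N. Gast and D. Narasimha, "Model predictive control is almost optimal for restless bandits," in *COLT*, 2025.

[7] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

[8] D. B. Brown and J. Zhang, "Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality," *Oper. Res.*, vol. 70, no. 5, 2022.

[9] S. Duran and I. M. Verloop, "Asymptotic optimal control of Markov-modulated restless bandits," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 2, no. 1, 2018.

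[10] X. Chen and I-H. Hou, "Contextual restless multi-armed bandits with application to demand response decision-making," in *IEEE CDC*, 2024.

[11] C. Tekin and M. Liu, "Learning of uncontrolled restless bandits with logarithmic strong regret," arXiv:1107.4042.

[12] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693, 2012.

[13] O. Barak, T. Gafni, S. Ginzach, and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635, 2026.

[14] M. Dyer and L. Stougie, "Computational complexity of stochastic programming problems," *Math. Program.*, vol. 106, no. 3, 2006.

[15] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, "A comment on 'Computational complexity of stochastic programming problems'," *Math. Program.*, vol. 159, 2016.

[16] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, no. 4, 1992.

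[17] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, no. 4, 1992.

[18] A. Shen, "IP = PSPACE: Simplified proof," *J. ACM*, vol. 39, no. 4, 1992.

[19] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, no. 2, 1997.

[20] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, vol. 62, no. 4, 2015.

[21] G. Cormode, J. Thaler, and K. Yi, "Verifying computations with streaming interactive proofs," *Proc. VLDB Endow.*, vol. 5, no. 1, 2011.

[22] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[23] R. E. Barlow, L. C. Hunter, and F. Proschan, "Optimum checking procedures," *J. Soc. Indust. Appl. Math.*, vol. 11, no. 4, 1963.

[24] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *STOC*, 1973.
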